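# Exact Simulation of Batch Estimators in a Single Pass

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical risk minimizer (ERM), like most classical estimators, is computed by sweeping repeatedly over a stored sample. Streaming algorithms are known to match the leading term of its risk on sufficiently regular problems. We ask what can be done without regularity.

Take any procedure that makes $T$ adaptive passes over $N$ i.i.d. samples, where each pass computes a short summary that does not depend on the order of the data. We give a single-pass algorithm with these properties:

1. On every data distribution, its output has exactly the same law as the output of the procedure.
2. With high probability it reads at most $(1+\varepsilon)TN$ samples. Its memory is polynomial in $\log N$, $1/\varepsilon$ and the total length of the summaries.
3. The factor $T$ is optimal, including the constant. For some procedures, reading only $(1-\varepsilon)TN$ samples requires $\Omega(N)$ bits of memory.
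4. For vector sums such as gradients, a variant runs in time linear in $N$ and polynomial in the other parameters. It reproduces the procedure on data carrying random weights in $[1-\varepsilon,1+\varepsilon]$, drawn independently of the data.

In particular, one pass yields a high-accuracy ERM on every Lipschitz convex problem.

## 1 Introduction

Let $\mathcal D$ be a distribution over convex losses on $\mathcal S\subseteq\mathbb R^d$, and suppose we wish to minimize
$$P(w)=\mathbb E_{\psi\sim\mathcal D}[\psi(w)].$$
Given $N$ independent samples, the standard benchmark is
$$\widehat w^{\rm ERM}_N\in\arg\min_{w\in\mathcal S}\widehat P_N(w),\qquad \widehat P_N=\frac1N\sum_{i=1}^N\psi_i .$$

Frostig, Ge, Kakade and Sidford (2015) asked whether a small-memory algorithm that sees each sample once can do as well as the ERM on *every* problem. They showed that the ratio of the two excess risks can be driven to one under smoothness, strong convexity, self-concordance and a moment condition. Their route was to compute the risk of each estimator and compare the results. This requires a usable formula for the risk of the ERM, and for a general problem there is none.

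We therefore ask for something stronger that needs no formula. Can a single pass draw from the *distribution* of a batch estimator, whatever that distribution is? If so, how many fresh samples does one pass over old data cost?

It is not enough to answer each pass with a new batch. If the first pass computes the mean and the second sums the residuals, then the second answer must be zero. A new batch typically returns something of order $\sqrt N$. In general the answers are tied together by exact relations that depend on the unknown distribution, and the estimator may rely on any of them.

### 1.1 This work

We show that one pass costs $(1+\varepsilon)N$ fresh samples, and that $(1-\varepsilon)N$ do not suffice.

The algorithm maintains an *implicit dataset* of $N$ samples, nearly all of which it has forgotten. Before each pass it replaces the forgotten samples by fresh ones. The replacement changes neither the law of the dataset nor any answer already given. The next answer can then be computed from the fresh samples as they go by.

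Three limitations should be noted:

- The comparison is with the batch estimator on $N$ samples, while about $TN$ are read. On regular problems, earlier algorithms avoid this overhead. We show that in general it cannot be avoided.
- The polynomial in the memory bound has high degree.
- The unweighted algorithm may take exponential time between samples.

### 1.2 Related work

| Approach | Applies to | Guarantee |
|---|---|---|
| Averaged SGD, Streaming SVRG, ROOT-SGD | smooth, strongly convex problems | leading-order error of the ERM |
| A new batch for each query | procedures that tolerate sampling error in every answer | whatever survives those errors |
| **This work** | all order-invariant multi-pass procedures, all distributions | exact output law |

**Stochastic approximation.** Polyak and Juditsky (1992) proved asymptotic efficiency of averaged SGD. Frostig et al. (2015) gave finite-sample guarantees for Streaming SVRG, and Li et al. (2022) did so for ROOT-SGD. Recent accelerated methods improve the dependence on conditioning (Chen, Ding and Fang, 2026; Jiang and Pananjady, 2026). These results need smoothness and curvature, and they do not reproduce the finite-sample law of a batch method.

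**Statistical queries.** A procedure that tolerates error in each average can be run on fresh data with little memory (Kearns, 1998; Steinhardt, Valiant and Wager, 2016). We assume no such tolerance. Adaptive data analysis (Dwork et al., 2015) studies the opposite task of making reused data behave like fresh data.

**Passes, samples and memory.** Crouch et al. (2016) study tradeoffs between samples and space on i.i.d. streams. Garg, Raz and Tal (2019) and Lyu et al. (2023) extend one-pass learning lower bounds to several passes by direct arguments. Our batch model is a multi-round form of the unordered aggregation model of Feldman et al. (2010). Immorlica et al. (2024) select subsets of recent samples to carry an estimate forward, with the aim of preserving accuracy.

**Comparison to related work.** We know of no earlier distribution-free simulation of data reuse that is exact in law or has the optimal sample overhead. Several tools in the proof are borrowed:

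- Resampling conditionally on sums is classical (Diaconis and Sturmfels, 1998).
- An auxiliary system that absorbs changes in a conserved quantity appears in Creutz (1983). Our acceptance rule modifies slice sampling (Neal, 2003).
- Lemma 1 uses the entropy method for random walks (Kaimanovich and Vershik, 1983). Lemma 2 is the usual count for dissociated sets. Lemma 5 follows Hoffmann-Jørgensen (1974).
- Lemma 6 extracts a binomial component, as in privacy amplification (Feldman, McMillan and Talwar, 2021).
- The lower bound combines pointer chasing (Nisan and Wigderson, 1993), polynomial secret sharing (A. Shamir, 1979), and an information argument like that of O. Shamir (2014). Multi-pass lower bounds for linear programs appear in Assadi, Karpov and Zhang (2019).

### 1.3 Organization

Section 2 gives the algorithm and the results, and Section 3 gives applications. Section 4 analyzes the algorithm. Section 5 proves the lower bounds. The corollaries are proved in the Appendix.

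## 2 Main results

Samples lie in a measurable space $\mathcal Z$ and have law $\mathcal D$. We write $\mathcal D_A$ for $\mathcal D$ conditioned on $A$, and TV for total variation distance. For a map $\Phi$ into a commutative monoid and a list $\mathbf x$ of samples, we write $\Phi(\mathbf x)=\sum_i\Phi(x_i)$.

### 2.1 Assumptions

Nothing is assumed about $\mathcal D$. The only assumption concerns the procedure being simulated.

**Definition 1 (Batch algorithm).** A $(T,s)$-batch algorithm $\mathsf{Alg}$ accesses a dataset $X\in\mathcal Z^N$ in $T$ passes. In pass $t$ it uses the earlier answers to choose a commutative monoid $M_t$ with at most $2^s$ elements and a measurable query $\phi_t:\mathcal Z\to M_t$. It receives $a_t=\phi_t(X)$. Its output is a function of $(a_1,\dots,a_T)$. We put $S=Ts$, where $s\ge 1$ is an integer.

Examples of queries are fixed-point vector sums, counts, maxima and linear sketches. A randomized procedure is handled by fixing its coins first. Our memory bounds exclude those coins and the workspace for evaluating $\mathsf{Alg}$'s own maps and monoid operations.

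### 2.2 Algorithm

Fix $\varepsilon,\delta\in(0,1/2)$ and a large universal constant $C$. Set
$$\lambda=\Big\lceil C\Big(S+\log\frac{N}{\varepsilon\delta}\Big)\Big\rceil,\quad m=4S+1,\quad K=2m\lambda^2,\quad \eta=\frac1{18m\lambda},\quad\gamma=\frac{\varepsilon}{30},$$
$$r_0=\frac{128S}{\eta^4}+2,\quad k=\Big\lceil\frac{1000\lambda}{\gamma^2}\Big\rceil,\quad r=kr_0,\quad B=\Big\lceil\frac{10r}{\varepsilon}\Big\rceil,\quad n=\Big\lfloor\frac NB\Big\rfloor .$$

If $n<64K/\varepsilon$, the whole dataset fits within the memory bound below, and we store it. Otherwise the implicit dataset consists of blocks $X_1,\dots,X_B$ of $n$ samples each and fewer than $B$ leftover samples. The leftovers are stored and never changed.

Let $\Phi_t=(\phi_1,\dots,\phi_t)$, which takes values in a monoid of size at most $2^S$. Given a set $A\subseteq\mathcal Z$, call its members *ordinary* and all other samples *outliers*. The *$(\Phi,A)$-sketch* of a list records the number of its ordinary samples, their $\Phi$-sum, and its outliers verbatim.

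Say that $x$ is *spanned* by $d_1,\dots,d_m$ if
$$x+\sum_{i\in I}d_i=\sum_{i\in J}d_i\quad\text{for some }I,J\subseteq[m]\text{ with }|J|=|I|+1.$$

**Subroutine Ordinary$(\Phi)$.** Perform $\lambda$ runs, each on $n$ new samples. A run starts with $V=\mathcal Z$ and repeats the following $\lambda$ times, or until its samples are used up:

- Collect the next $m$ samples that lie in $V$.
- Delete from $V$ every $z$ for which $\Phi(z)$ is spanned by their $m$ values.

Return the set $A$ of points deleted in every run. It is described by at most $m\lambda^2$ monoid elements.

**Algorithm 1 (Streaming resampling).**

*Stage 1.* Set $A_1=\text{Ordinary}(\Phi_1)$. Read $N$ samples, keep the $(\Phi_1,A_1)$-sketch of each block, and answer the first query.

*Stage $t+1$.*

1. Obtain $\phi_{t+1}$ and set $A_{t+1}=\text{Ordinary}(\Phi_{t+1})$. Sketch every list read below under both $(\Phi_t,A_t)$ and $(\Phi_{t+1},A_{t+1})$.
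2. Run two phases with $(\Phi,A)=(\Phi_t,A_t)$. The first has *pool* $I=\{1,\dots,r\}$ and *targets* $\{r+1,\dots,B\}$. The second has pool $I=\{r+1,\dots,2r\}$ and targets $\{1,\dots,r\}$. In each phase:
   - Read a *spare* block $X_i'$ for each $i\in I$.
   - Read a *reference list* of ordinary samples, as long as the longest ordinary part of a target. Keep the sum of its prefix $\mathbf y^*_\ell$ for each length $\ell$ that occurs among these parts.
   - Call Replace$(b)$ for each target $b$.
3. Keep only the $(\Phi_{t+1},A_{t+1})$-sketches of the blocks, and answer the query.

Lists of ordinary samples are read by skipping the outliers in the stream.

**Subroutine Replace$(b)$.** Let $\mathbf x$ be the ordinary part of $X_b$, let $\ell$ be its length, and let $o$ be the sum of the outliers of $X_b$. If $\ell=0$, return.

1. Draw $\sigma\in\{0,1\}^I$ uniformly. Name the pool blocks and spares by $U_i^{\sigma_i}=X_i$ and $U_i^{1-\sigma_i}=X_i'$. Define
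$$u(\sigma')=\sum_{i\in I}\Phi(U_i^{\sigma_i'}),\qquad v=o+\Phi(\mathbf x)+u(\sigma),$$
$$L(\mathbf y)=\#\{\sigma':o+\Phi(\mathbf y)+u(\sigma')=v\}.$$
2. Put $c=e^\gamma L(\mathbf y^*_\ell)$, and draw $h$ uniformly from $(0,L(\mathbf x))$.
3. Read *proposals* $\mathbf y$, each a list of $\ell$ ordinary samples, until one is accepted. If $h\le c$, accept with probability $\min\{1,L(\mathbf y)/c\}$. If $h>c$, accept when $L(\mathbf y)\ge h$.
4. Put $\mathbf y$ in place of $\mathbf x$. Draw $\sigma'$ uniformly among those counted by $L(\mathbf y)$, and set $X_i=U_i^{\sigma'_i}$ and $X'_i=U_i^{1-\sigma_i'}$.

Thus the pool cancels the change in the target by trading some of its blocks for spares. Every step can be carried out on sketches. Of $h$, only $\lceil h\rceil$ and its comparison with $c$ need be stored.

**Theorem 1 (Exact simulation).** For every $(T,s)$-batch algorithm and every $\mathcal D$:

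1. Algorithm 1 halts almost surely. Its output is $\mathsf{Alg}(X)$ for a list $X$ of stream samples whose law is exactly $\mathcal D^N$.
2. With probability at least $1-\delta$, it reads at most $(1+\varepsilon)TN$ samples and never stores more than $O(\lambda^{13}/\varepsilon^3)$ samples and bits.

**Remark 1 (Hard resource limits).** Aborting when either bound is exceeded changes the output law by at most $\delta$ in total variation.

Evaluating $L$ by enumeration takes exponential time. For vector sums, slight random weights remove this cost. Call $\mathsf{Alg}$ *linear* if each $\phi_t$ maps into a finite subset of $\mathbb R^s$, and the answer is the sum passed through a rounding map with at most $2^s$ values. On data with weights $\omega_i$, the sum is $\sum_i\omega_i\phi_t(z_i)$.

**Theorem 2 (Polynomial time).** There is a law for weights $\omega_1,\dots,\omega_N$, independent of the data, under which $\mathbb E\omega_i=1$ and $\max_i|\omega_i-1|\le\varepsilon$ with probability at least $1-\delta$, such that the following holds. For every linear $\mathsf{Alg}$ run on the weighted data, a variant of Algorithm 1 has the exactness and sample guarantees of Theorem 1. With probability at least $1-\delta$, it stores $\mathrm{poly}(\lambda/\varepsilon)$ samples and real numbers, and uses $N\cdot\mathrm{poly}(\lambda/\varepsilon)$ query evaluations, real operations and random draws.

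### 2.3 Competing with the ERM

**Corollary 1 (Every convex problem).** Let $\mathcal S\subset\mathbb R^d$ be a convex body of diameter $R$. Suppose the losses are convex, with subgradients of norm at most $G$, and let $0<\zeta\le GR$. There is a single-pass algorithm whose output $\widehat w$ satisfies
$$\widehat P_N(\widehat w)\le\min_{\mathcal S}\widehat P_N+\zeta,$$
where $\widehat P_N$ is the empirical risk of a sample with law exactly $\mathcal D^N$. With probability at least $1-\delta$, it reads $O(Nd\log(2GR/\zeta))$ samples and stores $\mathrm{poly}(d,\log\frac{NGR}{\zeta\delta})$ samples and bits.

If the losses are also $\mu$-strongly convex, then
$$\big|\mathbb E P(\widehat w)-\mathbb E P(\widehat w_N^{\rm ERM})\big|\le G\sqrt{2\zeta/\mu}.$$

The last difference can be made smaller than any fixed power of $1/N$, at a cost logarithmic in $N$ and $1/\mu$. No smoothness is needed. The next theorem shows that overhead is necessary, even for convex problems.

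**Theorem 3 (Lower bounds).**

(a) Fix $T$ and $\varepsilon\in(0,1/2)$. There is $c>0$ such that, for all large $N$, some $(T,O_{T,\varepsilon}(\log N))$-batch algorithm on $O(T\log N)$-bit samples has the following property. For every single-pass algorithm with $cN$ bits of memory and $(1-\varepsilon)TN$ samples, there is a $\mathcal D$ on which the two output laws are at total variation distance at least $0.8$.

(b) Fix an even $d$. There is $c>0$ such that, for all large $N$, there is a family of $O(\sqrt d)$-Lipschitz convex problems in $\mathbb R^d$ with two properties. On each member, the ERM on $N$ samples has zero excess risk with probability at least $0.9$. Every single-pass algorithm with $cN$ bits and $dN/(80\ln(5d))$ samples has, on some member, positive excess risk with probability at least $0.9$.

By Theorems 1 and 3(a), the memory needed for simulation falls from linear to polylogarithmic in $N$ as the number of samples crosses $TN$. Part (b) concerns exact recovery. We do not determine the best overhead for convex problems at accuracy $1/\mathrm{poly}(N)$.

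## 3 Applications

### 3.1 Order-invariant streaming algorithms

The monoid in Definition 1 need not be supplied. Order invariance produces one.

**Corollary 2.** Consider a $T$-pass algorithm with $b$ bits of memory. Suppose that, with its coins fixed, the state at the end of each pass is a symmetric function of the data, for every starting state. Then Theorem 1 applies with $s=b+\lceil\log_2(N+2)\rceil$.

Whether order invariance can be dropped from this statement is left open.

### 3.2 Nonconvex estimation and inference

Convexity plays no part in Theorem 1. With per-sample quantities held in fixed-point arithmetic, each of the following is a batch algorithm:

- full-batch gradient descent or Newton's method on any model;
- EM for a finite Gaussian mixture, and Lloyd's algorithm;
- a Metropolis–Hastings chain for a posterior, run for a fixed number of steps.

Their outputs can therefore be drawn in one pass, with the same probability of reaching each local optimum. A test or confidence set computed by a batch algorithm keeps its finite-sample level, power and coverage.

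## 4 Analysis of streaming resampling

In Sections 4.1 and 4.2 we fix a map $\Phi:\mathcal Z\to M$ with $|M|\le2^S$. Section 4.3 handles adaptivity, and Section 4.4 handles weights.

### 4.1 Common lemmas

A *block sum* is a random variable distributed as $\Phi(\mathbf z)$ with $\mathbf z\sim\mathcal D^n$. Draw $2j$ independent block sums $W_i^0,W_i^1$, for $1\le i\le j$. Given these, let $\nu$ be the law of $\sum_iW_i^{\sigma_i}$ for uniform $\sigma$. For $a,b\in M$, define
$$\rho_j(a,b)=\mathbb E\,\mathrm{TV}(a+\nu,\;b+\nu).$$
This is small when a pool of $j$ pairs can absorb a change from $a$ to $b$.

**Lemma 1.**

(a) $\rho_j$ is a pseudometric bounded by $1$, and $\rho_j(a+a',b+b')\le\rho_j(a,b)+\rho_j(a',b')$.

(b) If $Y$ is the $\Phi$-sum of $i$ independent samples, with $0\le i\le n$, then $\rho_{j+1}(a,b)\le\mathbb E\rho_j(a+Y,b+Y)$. In particular $\rho_{j+1}\le\rho_j$.

(c) Any two block sums $W,W'$, however dependent, satisfy $\mathbb E\rho_j(W,W')\le\sqrt{8S/j}$.

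*Proof.* (a) Adding a fixed element cannot increase total variation. Combine this with the triangle inequality.

(b) Condition on the choice made in the last pair. By convexity of TV, $\rho_{j+1}(a,b)\le\mathbb E\rho_j(a+W,b+W)$ for a block sum $W$. Write $W=Y+Y'$ and use (a).

(c) Take $j+1$ pairs and condition on them. The bits $\sigma_i$ are independent, so their mutual informations with $\sum_iW_i^{\sigma_i}$ add up to at most $\ln|M|\le S$. By symmetry, each has expectation at most $S/j$.

By Pinsker's inequality, the information about a fair bit is at least half the squared TV distance between the two conditional laws. Hence $\mathbb E\rho_j(W,W')\le\sqrt{2S/j}$ for independent $W,W'$. For dependent ones, compare both with a third, independent block sum. ∎

From now on $j=r_0-2$ and $\rho=\rho_{r_0}$. The bound in (c) then equals $\eta^2/4$.

**Lemma 2.** In any list of $m+1$ elements of $M$, at most $2S+1$ entries are not spanned by the others.

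*Proof.* Otherwise, arrange $2S+2$ such entries in pairs. There are $2^{S+1}>|M|$ ways to choose one entry from each pair, so two choices have the same sum. An entry belonging to the first choice and not the second is then spanned by the others, a contradiction. ∎

The next lemma passes from whole blocks to single samples.

**Lemma 3.** There is $a\in M$ with $\Pr_{z\sim\mathcal D}[\rho_{j+1}(\Phi(z),a)>\eta]\le\eta/(2n)$.

*Proof.* Call $(z,z')$ *far* if $\rho_{j+1}(\Phi(z),\Phi(z'))>\eta$. Let $p$ be the probability that two independent samples are far. By averaging over $z'$, it suffices to show $np\le\eta/2$.

Draw $n$ independent pairs $(z_i,z_i')$ of independent samples, and swap the entries of the first far pair, if there is one. This map is a measure-preserving involution. So the sums $W$ and $W'$ of the first entries, before and after the swap, are both block sums.

Condition on pair $i$ and suppose it is far. Let $Y=\sum_{i'\ne i}\Phi(z_{i'})$. Lemma 1(b) gives
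$$\mathbb E\rho_j(\Phi(z_i)+Y,\Phi(z_i')+Y)>\eta.$$
An earlier pair is far with probability at most $(i-1)p$, and $\rho_j\le1$. Therefore
$$\frac{\eta^2}4\ge\mathbb E\rho_j(W,W')\ge\sum_{i=1}^np\,\big(\eta-(i-1)p\big)_+ .$$
If $np>\eta/2$, the first $\lfloor\eta/(2p)\rfloor+1\le n$ terms are each at least $p\eta/2$. Their sum exceeds $\eta^2/4$, a contradiction. ∎

Call a set $A$ *good* if
$$\mathcal D(A^c)\le K/n\qquad\text{and}\qquad\rho(\Phi(z),\Phi(z'))\le8m\eta\ \text{ for all }z,z'\in A.$$

**Lemma 4.** Ordinary$(\Phi)$ returns a good set with probability at least $1-3\lambda n2^{-\lambda}$.

*Proof.* We first bound the mass of the outliers. Given $V$, the collected samples are i.i.d. from $\mathcal D_V$. By Lemma 2 and exchangeability, one deletion multiplies the expected mass of $V$ by at most $(2S+1)/(m+1)=1/2$. So the probability that a run completes $\lambda$ deletions and leaves mass above $1/n$ is at most $n2^{-\lambda}$.

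Suppose instead that a run uses up its samples and leaves mass above $p=2m\lambda/n$. Then every sample had conditional probability above $p$ of being collected, yet fewer than $np/2$ were. Comparison with $\mathrm{Bin}(n,p)$ bounds the probability of this by $e^{-m\lambda/4}\le2^{-\lambda}$. If neither event occurs in any run, then $\mathcal D(A^c)\le\lambda p=K/n$.

For the second property, take $a$ from Lemma 3. Except with probability $(\eta/2)^\lambda$, some run sees only samples whose values are within $\rho_{j+1}$-distance $\eta$ of $a$. Every $z\in A$ was deleted in that run, so $\Phi(z)+\sum_Id_i=\sum_Jd_i$ for such values $d_i$.

Replace each $d_i$ by $a$, and add $m-|I|$ copies of $a$ to both sides. Lemma 1(a) gives
$$\rho_{j+1}(\Phi(z)+ma,\;a+ma)\le2m\eta .$$
Let $Y$ be the sum of $m$ independent samples. Then $\mathbb E\rho_{j+1}(Y,ma)\le2m\eta$, by Lemmas 1(a) and 3. For $z,z'\in A$, Lemma 1(b) now gives
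$$\rho(\Phi(z),\Phi(z'))\le\mathbb E\rho_{j+1}(\Phi(z)+Y,\Phi(z')+Y)\le2m\eta+4m\eta+2m\eta .\qquad∎$$

**Lemma 5.** Let $A$ be good. Draw a block from $\mathcal D^n$, and form a second block by replacing its ordinary samples with independent draws from $\mathcal D_A$. Their sums $x,y$ satisfy $\Pr[\rho(x,y)>1/2]\le e^{-\lambda}$.

*Proof.* The pairs $(z_i,z_i')$ of corresponding entries are i.i.d., and both marginals are $\mathcal D$. Each pair has $\rho$-distance at most $8m\eta$. For an interval $J$ of indices, let $\Delta(J)$ be the $\rho$-distance between the two partial sums over $J$.

Let $\tau$ be the first $i$ with $\Delta([1,i])>\eta$, or $n$ if there is none. The list $(z'_1,\dots,z'_\tau,z_{\tau+1},\dots,z_n)$ has law $\mathcal D^n$, because the entry used at position $i$ is chosen on the basis of earlier pairs only. Compare its sum with $x$. Given the first $\tau$ pairs, their common tail consists of independent samples. So Lemma 1(b,c) gives $\mathbb E\Delta([1,\tau])\le\eta^2/4$, and hence
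$$\Pr\big[\max_i\Delta([1,i])>\eta\big]\le\eta/4\le1/e.$$

Now scan the pairs, starting a new interval whenever $\Delta$ of the current one exceeds $\eta$. By independence, this happens $\lambda$ times with probability at most $e^{-\lambda}$. Otherwise $[1,n]$ splits into at most $\lambda$ intervals with $\Delta\le\eta$ and at most $\lambda$ single positions. Lemma 1(a) then gives $\rho(x,y)\le9m\lambda\eta=1/2$. ∎

### 4.2 Progress of the algorithm

We first show that the pool is almost indifferent between the old block and a proposal.

**Lemma 6.** Let $A$ be good. In Replace, suppose that the target, the pool blocks and the spares are independent with law $\mathcal D^n$. Let $\mathbf y$ consist of $\ell$ further independent draws from $\mathcal D_A$. Then, with probability at least $1-2e^{-\lambda}$,
$$e^{-\gamma}\le L(\mathbf y)/L(\mathbf x)\le e^\gamma. \tag{1}$$

*Proof.* Put $x=o+\Phi(\mathbf x)$ and $y=o+\Phi(\mathbf y)$. By Lemma 5, at a cost of $e^{-\lambda}$, we may fix $x,y$ with $\rho(x,y)\le1/2$.

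The blocks $U$ are i.i.d. and independent of $\sigma$. Given $U$, let $p_x$ and $p_y$ be the laws of $x+u(\sigma)$ and $y+u(\sigma)$. Then $v\sim p_x$, and the ratio in (1) is $p_y(v)/p_x(v)$.

Split the pool into $k$ groups of $r_0$ pairs. Let $\nu_i$ be the law of the contribution of group $i$, given $U$. Lift a maximal coupling of $x+\nu_i$ and $y+\nu_i$ to a coupling $(a_i,a_i')$ of $\nu_i$ with itself. Call group $i$ *active* if
$$x+a_i=y+a_i'. \tag{2}$$
Averaged over $U$, the groups are active independently, each with probability $1-\rho(x,y)\ge1/2$. So their number $k'$ is at least $k/4$, except with probability $e^{-k/8}$.

We may sample from $\nu_i$ by choosing $a_i$ or $a_i'$ with a fair coin. Condition on all the pairs $(a_i,a_i')$ and on the coins of the inactive groups. Let $J$ be the set of active groups that choose $a_i$.

By (2), the total with $x$ and choice $J$ equals the total with $y$ and choice $J\setminus\{i\}$, for every $i\in J$. The inclusion graph between subsets of two consecutive sizes is connected. So there is a function $F$ for which the totals with $x$ and with $y$ are $F(H)$ and $F(H+1)$, where $H=|J|\sim\mathrm{Bin}(k',1/2)$.

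The probabilities of $H=i$ and $H+1=i$ have ratio $(k'-i+1)/i$. For $k'\ge k/4$, this lies in $[e^{-\gamma/2},e^{\gamma/2}]$ whenever $|i-k'/2|\le\gamma k'/10$. By Hoeffding's inequality, each of $H$ and $H+1$ leaves that range with probability at most $2e^{-\gamma^2k'/100}$.

Now remove all conditioning except on $U$. For every $E\subseteq M$,
$$p_x(E)\le e^{\gamma/2}p_y(E)+\delta_U,\qquad p_y(E)\le e^{\gamma/2}p_x(E)+\delta_U,$$
where $\mathbb E\delta_U\le e^{-k/8}+2e^{-2.5\lambda}$.

Applied to $E_1=\{p_x>e^\gamma p_y\}$, the first inequality gives $p_x(E_1)\le\delta_U/(1-e^{-\gamma/2})\le3\delta_U/\gamma$. Applied to $E_2=\{p_y>e^\gamma p_x\}$, the second gives $p_x(E_2)\le p_y(E_2)\le3\delta_U/\gamma$. Finally, $6\,\mathbb E\delta_U/\gamma\le e^{-\lambda}$ by the choice of $\lambda$. ∎

Exactness holds whether or not $A$ is good. In the analysis, we view the reference list as a prefix of an infinite i.i.d. sequence from $\mathcal D_A$. If $\mathcal D(A)=0$, Replace almost surely does nothing.

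**Lemma 7.** Suppose the blocks and spares are i.i.d. from $\mathcal D^n$, and independent of the leftovers and the reference sequence. Then Replace halts almost surely, and the same distributional statement holds afterwards. The sum $\sum_b\Phi(X_b)$ is unchanged.

*Proof.* Step 4 preserves $v$, and therefore the sum.

Condition on everything except $\mathbf x$ and $\sigma$. This includes $U$, the reference sequence, and the outliers of the target with their positions. Then $(\mathbf x,\sigma)$ has law $\mathcal D_A^\ell\otimes\mathrm{Unif}$.

Condition also on $v$, which fixes $L$ and $c$. Now $\mathbf x$ has density proportional to $L$ with respect to $\mathcal D_A^\ell$. Given $\mathbf x$, the vector $\sigma$ is uniform among those counted by $L(\mathbf x)$.

The pair $(\mathbf x,h)$ has density proportional to $\mathbf 1[0<h<L(\mathbf x)]$. Given the event $h\le c$, the density of $\mathbf x$ is therefore proportional to $\min\{L,c\}$. Given a value $h>c$, it is proportional to $\mathbf 1[L\ge h]$.

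In either case, step 3 is rejection sampling from that same conditional law, with an almost surely positive acceptance probability. Step 4 redraws $\sigma$ from its conditional law. Hence $(\mathbf y,\sigma')$ has the same conditional law as $(\mathbf x,\sigma)$. ∎

**Lemma 8 (One stage).** Fix $\Phi_t,\Phi_{t+1}$ and sets $A_t,A_{t+1}$ that are good for them. Run step 2 of stage $t+1$ from a dataset with law $\mathcal D^N$. Except with probability $O(B^2e^{-\lambda})$, the stage reads at most $(1+\varepsilon)N$ samples, counting those used by Ordinary, and stores $O(BK)$ samples and bits.

*Proof.* Assign to each of the $B$ calls, in advance, a sequence of proposals and of uniform acceptance coins in $[0,1]$. Lemma 7 shows that Lemma 6 applies at every call. By a union bound, we may assume that (1) holds in each call for the reference prefix and for the first $2B$ proposals.

Then $h<L(\mathbf x)\le c\le e^{2\gamma}L(\mathbf x)$. So each of these proposals is accepted whenever its coin is at most $e^{-3\gamma}$, and $e^{-3\gamma}\ge1-\varepsilon/10$. By a Chernoff bound, the $B$ waiting times for such a coin total at most $(1+\varepsilon/4)B$, except with probability $e^{-\lambda}$.

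Among $2n$ independent samples, the expected number of outliers for either set is at most $2K$. It exceeds $8K$ with probability at most $(e/4)^{8K}\le e^{-\lambda}$. Apply this to the samples from which each proposal and reference list is drawn. By Lemma 7, it also applies to every block and spare after every call.

Outside $O(B^2)$ such events, each sketch holds at most $8K$ samples, and each list costs at most $n+8K\le(1+\varepsilon/8)n$ reads. The total number of reads is at most
$$(\lambda+2r+4)n+(1+\varepsilon/4)(1+\varepsilon/8)Bn\le(1+\varepsilon)N.$$
There are $O(B)$ sketches at any time. The remaining storage is $O(B\lambda+m\lambda^2S)=O(BK)$ bits and fewer than $B$ samples. ∎

### 4.3 With adaptive queries

*Proof of Theorem 1.* First we check that step 3 can be carried out. After the first phase, every sample in blocks $r+1,\dots,B$ is either stored verbatim or was read in the current stage. The second phase preserves this, because its spares are new, and extends it to blocks $1,\dots,r$. So the new sketch of every block is available, and it determines the next answer.

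For exactness, regard the samples used by Ordinary as drawn in advance, and condition on them. We claim that after stage $t$ the dataset $X$ has law $\mathcal D^N$, and the answers given are those that $\mathsf{Alg}$ receives on $X$. This is clear for $t=1$.

A possible transcript $\tau=(a_1,\dots,a_t)$ determines the maps $\Phi^\tau_t,\Phi^\tau_{t+1}$ and the sets $A^\tau_t,A^\tau_{t+1}$. The datasets that produce $\tau$ are exactly
$$E_\tau=\{X:\Phi_t^\tau(X)=\tau\},$$
and these sets partition $\mathcal Z^N$.

On $E_\tau$, stage $t+1$ applies a Markov kernel $\mathsf K_\tau$, which is defined on all of $\mathcal Z^N$. By Lemma 7, it preserves both $\mathcal D^N$ and the value $\Phi_t^\tau(X)$. It therefore preserves the restriction of $\mathcal D^N$ to $E_\tau$. Summing over $\tau$ proves the claim, and with it part 1.

For part 2, fix $t$ and $\tau$. Consider the probability that $X\in E_\tau$ and stage $t+1$ exceeds its bounds. It is at most the probability that $\mathsf K_\tau$ exceeds them when started from an unconditioned $X\sim\mathcal D^N$. Averaging over the samples used by Ordinary, Lemmas 4 and 8 bound this by $O((\lambda n+B^2)2^{-\lambda})$. Stage 1 reads $N+\lambda n$ samples and obeys the same outlier bound.

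There are at most $T2^S$ pairs $(t,\tau)$, and $B=O(\lambda^{10}/\varepsilon^3)$. For large $C$, the total failure probability is at most $\delta/2$. Finally, $BK=O(\lambda^{13}/\varepsilon^3)$. ∎

### 4.4 With random weights

*Proof of Theorem 2.* Let $\theta=\varepsilon/\sqrt{2\lambda}$. Redefine $k=\lceil1000\lambda/(\gamma\theta)^2\rceil$, and define $r,B,n$ from it as before. Give all samples in block $b$ a common weight $\omega_b\sim\mathcal N(1,\theta^2)$, independently across blocks. Leftovers get weight $1$. All weights are within $\varepsilon$ of $1$, except with probability $2Be^{-\lambda}\le\delta$.

Now $\Phi$ takes values in $\mathbb R^S$. For a list $\mathbf W$ of vectors, put
$$\|g\|_{\mathbf W}=\min\Big\{\|\alpha\|_2:\sum_i\alpha_iW_i=g\Big\}\in[0,\infty].$$
We make two changes to the algorithm.

- Call $x$ spanned by $d_1,\dots,d_m$ if $x=\sum_i\alpha_id_i$ with $\sum_i\alpha_i=1$ and $\|\alpha\|_2\le1$.
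- Use no spares. Let $\mathbf W$ be the pool's block sums, and put $x=o+\Phi(\mathbf x)$ and $y=o+\Phi(\mathbf y)$. In Replace, use
$$v=\omega_bx+\sum_{i\in I}\omega_iW_i,\qquad L(\mathbf y)=\exp\Big(-\frac{\|v-\omega_by-\sum_iW_i\|_{\mathbf W}^2}{2\theta^2}\Big).$$
In step 4, redraw the pool's weights from their Gaussian law conditioned on $\sum_i\omega_iW_i=v-\omega_by$.

Each step is now linear algebra in dimension $\mathrm{poly}(\lambda/\varepsilon)$. It remains to check the lemmas.

*Lemma 7.* Given everything except $\mathbf x$ and the pool's weights, $v$ lies in one of finitely many translates of $\mathrm{span}(\mathbf W)$. Its density given $\mathbf x$ is a fixed multiple of $L(\mathbf x)$. So the proof applies with the weights in place of $\sigma$. It preserves the weighted sum and the joint law of data and weights.

*Lemmas 1 and 2.* Define $\rho_j(a,b)=\mathbb E\min\{1,\|a-b\|_{\mathbf W}\}$, for $j$ independent block sums $\mathbf W$. This pseudometric is translation invariant and decreases in $j$, which gives Lemma 1(a,b).

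In any list of vectors, let $t_i$ be the norm of the $i$th vector relative to the others. Its leverage score is $t_i^2/(1+t_i^2)$, read as $1$ when $t_i=\infty$, and these scores sum to the rank. By exchangeability, $\mathbb E\rho_j(W,0)\le\sqrt{2S/j}$, which gives (c). Applied to the vectors $(1,d_i)\in\mathbb R^{S+1}$, the same identity shows that at most $2S+1$ of them have $t_i>1$. This is Lemma 2.

*Lemmas 3 to 5.* These use only Lemmas 1 and 2, except where Lemma 4 uses the definition of spanning. There we now have $\Phi(z)-a=\sum_i\alpha_i(d_i-a)$ with $|\alpha_i|\le1$. Hence $\rho(\Phi(z),a)\le m\eta$, which suffices.

*Lemma 6.* If $\rho(x,y)\le1/2$, then each of the $k$ groups represents $x-y$ with coefficient norm at most $1$, independently with probability at least $1/2$. Except with probability $e^{-k/8}$, at least $k/4$ groups do so. Averaging their representations gives $\|x-y\|_{\mathbf W}\le2/\sqrt k$.

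Over the pool's weights, $\ln(L(\mathbf y)/L(\mathbf x))$ has law $\mathcal N(-\Delta^2/2,\Delta^2)$, where $\Delta=|\omega_b|\,\|x-y\|_{\mathbf W}/\theta$. When $|\omega_b|\le2$, we have $\Delta\le\gamma/(7\sqrt\lambda)$. Gaussian tail bounds for this ratio and for $\omega_b$ give (1) with probability at least $1-2e^{-\lambda}$.

Lemma 8 and Section 4.3 now apply as before. The set $E_\tau$ consists of the weighted datasets whose rounded sums equal $\tau$. It is invariant because the unrounded sums are preserved. ∎

## 5 Lower bounds

Let $\mathbb F$ be the field of prime order $Q$. Draw independent uniform polynomials $f_1,\dots,f_T$ over $\mathbb F$ of degree less than $q$. Set $u_1=0$ and $u_{t+1}=f_t(0)$.

A sample consists of $T$ independent *cells*, one for each layer. The cell in layer $t$ has a uniform *label* $(u,x)\in\mathbb F\times(\mathbb F\setminus\{0\})$ and a *value* $y$. If $u=u_t$, the cell is a *hit* and $y=f_t(x)$. Otherwise $y$ is uniform. The task is to output $u_{T+1}$.

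**Lemma 9.** A single-pass algorithm with $b\ge1$ bits of memory and $N'\le qTQ$ samples succeeds with probability at most
$$\Pr[\mathrm{Bin}(N',1/Q)\ge qT]+\frac1Q+4qT^2(b/Q)^{1/3}.$$

*Proof.* We may assume the last term is below $1$. Cut the stream into at most $2qTQ/\ell$ windows of length at most $\ell=\lceil(bQ^2)^{1/3}/T\rceil$.

Consider a *chaser* that starts in layer $1$ and counts the hits in its current layer. After $q$ hits it moves to the next layer, starting with the next sample. It finishes all $T$ layers with probability $\Pr[\mathrm{Bin}(N',1/Q)\ge qT]$.

Call a cell *locked* if its layer exceeds the chaser's layer at the start of the cell's window. The *censored stream* replaces the value of every locked hit with an independent uniform value.

Suppose the chaser is in layer $t\le T$ at a window boundary. This event depends only on the labels and on $f_1,\dots,f_{t-1}$. The censored past involves $f_t$ only through its values at fewer than $q$ nonzero points, and it involves no later polynomial. Therefore:

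$(*)$ Given all labels, the chaser's layer $t$ and the censored past, the tuple $(u_{t+1},f_{t+1},\dots,f_T)$ is uniform.

So on the censored stream, the success probability is at most the sum of the first two terms.

To compare the two streams, fix the labels and polynomials, and censor one window at a time, starting with the first. The distance between the laws of the final memory is at most a sum over windows. Each term is the expected TV distance between the true and censored updates in that window, starting from the memory produced by the censored past. We now average these terms.

A window with no locked hit contributes nothing. A window has two or more hits with probability at most $(T\ell/Q)^2/2$.

In the remaining case, the only hit is a locked cell $i$, and all values in the censored window are uniform. Fix the labels and the starting memory. With uniform values in the window, let $D(i,y)$ be the TV distance between the law of the next memory state and its law given that cell $i$ has value $y$.

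The values are independent, so their mutual informations with that state sum to at most $b$. Pinsker's inequality and Cauchy–Schwarz give
$$\sum_i\mathbb E_yD(i,y)\le\sqrt{T\ell b/2}.$$
By $(*)$, each locked cell is a hit with conditional probability $1/Q$, and its true value is then uniform. So this case contributes at most $\sqrt{T\ell b/2}/Q$ per window.

Summing over the windows gives
$$\frac{qT^3\ell}Q+qT\sqrt{\frac{2Tb}\ell}\le4qT^2(b/Q)^{1/3}.\qquad∎$$

*Proof of Theorem 3(a).* Take $q=\lceil32\varepsilon^{-2}\ln(100T)\rceil$. For large $N$, the prime number theorem provides a prime $Q$ with
$$(1-\varepsilon/2)N/q\le Q\le(1-\varepsilon/4)N/q.$$

In pass $t$, the batch algorithm keeps the $q$ smallest distinct pairs $(x,y)$ among the cells of layer $t$ with $u=u_t$. Sets of at most $q$ pairs form a commutative monoid under truncated union. The algorithm then interpolates $f_t$ to find $u_{t+1}$.

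A layer has fewer than $q$ hits with probability at most $e^{-\varepsilon^2q/32}\le1/(100T)$. Its first $q$ hits repeat an $x$ with probability at most $q^2/(Q-1)$. So the batch algorithm succeeds with probability at least $0.9$, for every choice of polynomials.

On the other hand, $(1-\varepsilon)TN\le(1-\varepsilon/2)qTQ$. The binomial term in Lemma 9 is then at most $e^{-\varepsilon^2qT/8}\le0.01$. For small $c$ and large $N$, the single-pass algorithm succeeds with probability at most $0.1$ on average, and hence for some choice of polynomials. ∎

*Proof of Theorem 3(b).* Take $q=1$, $T=d/2$, and a prime $Q$ between $N/(2\ln(10T))$ and $N/\ln(10T)$. Define
$$e_u=\big(\cos\tfrac{2\pi u}Q,\sin\tfrac{2\pi u}Q\big),\qquad\kappa=\tfrac12\big(1-\cos\tfrac{2\pi}Q\big).$$
The variable is $w=(w_2,\dots,w_{T+1})$, with each $w_t$ in the unit disc, and we put $w_1=e_0$. A sample whose cell in layer $t$ has label $(\tilde u_t,x_t)$ and value $y_t$ has the convex loss
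$$\psi(w)=\sum_{t=1}^T\Big(\kappa\big(1-\langle w_{t+1},e_{y_t}\rangle\big)-\big(1-\langle w_t,e_{\tilde u_t}\rangle\big)\Big)_+ .$$

Every loss vanishes at $w_*=(e_{u_2},\dots,e_{u_{T+1}})$. For a hit, both parts of its term are zero. For any other cell, the first part is at most $2\kappa$ and the subtracted part is at least $2\kappa$.

Conversely, if $w_t=e_{u_t}$ and the term of a hit in layer $t$ vanishes, then $w_{t+1}=e_{u_{t+1}}$. So $w_*$ is the unique population minimizer. It is also the unique ERM once every layer has a hit, which has probability at least $1-Te^{-N/Q}\ge0.9$.

An algorithm that outputs $w_*$ has found $u_{T+1}$. With $dN/(80\ln(5d))\le TQ/20$ samples, Markov's inequality bounds the binomial term in Lemma 9 by $0.05$. The other terms total at most $0.05$ for small $c$ and large $N$. ∎

## References

- S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. PODS, 2019.
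- Q. Chen, S. Ding, C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- M. Creutz. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.
- M. Crouch, A. McGregor, G. Valiant, D. Woodruff. Stochastic streams: sample complexity vs. space complexity. ESA, 2016.
- P. Diaconis, B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Ann. Statist.*, 1998.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, Z. Svitkina. On distributing symmetric streaming computations. *ACM Trans. Algorithms*, 2010. arXiv:cs/0611108.
- V. Feldman, A. McMillan, K. Talwar. Hiding among the clones. FOCS, 2021.
- R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. COLT, 2015. arXiv:1412.6606.
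- S. Garg, R. Raz, A. Tal. Time-space lower bounds for two-pass learning. CCC, 2019.
- B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- J. Hoffmann-Jørgensen. Sums of independent Banach space valued random variables. *Studia Math.*, 1974.
- N. Immorlica, B. Lucier, M. Mobius, J. Siderius. Online algorithms with limited data retention. arXiv:2404.10997, 2024.
- L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization: can we improve upon sample-average and robust stochastic approximation? arXiv:2603.25657, 2026.
- V. Kaimanovich, A. Vershik. Random walks on discrete groups: boundary and entropy. *Ann. Probab.*, 1983.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
- C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: sharp nonasymptotics and asymptotic efficiency in a single algorithm. COLT, 2022.
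- X. Lyu, A. Tal, H. Wu, J. Yang. Tight time-space lower bounds for constant-pass learning. arXiv:2310.08070, 2023.
- R. Neal. Slice sampling. *Ann. Statist.*, 2003.
- N. Nisan, A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 1992.
- A. Shamir. How to share a secret. *Commun. ACM*, 1979.
- O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. NeurIPS, 2014.
- J. Steinhardt, G. Valiant, S. Wager. Memory, communication, and statistical queries. COLT, 2016.

## Appendix: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* We simulate the center-of-gravity method. Let $\mathcal S_1=\mathcal S$, and let $w_t$ be the centroid of $\mathcal S_t$. Pass $t$ sums two quantities, each rounded to a grid sample by sample:

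- the value $\psi(w_t)-\psi(w_1)$, with error at most $\zeta/6$;
- a subgradient of $\psi$ at $w_t$, with Euclidean error at most $\zeta/(3R)$.

These are bounded integer sums, so they can be computed in a finite abelian group with $s=O(d\log(2NdGR/\zeta))$.

Let $g_t$ be the average rounded subgradient. For all $w\in\mathcal S$,
$$\widehat P_N(w_t)\le\widehat P_N(w)-\langle g_t,w-w_t\rangle+\zeta/3. \tag{3}$$
Set $\mathcal S_{t+1}=\{w\in\mathcal S_t:\langle g_t,w-w_t\rangle\le0\}$. If some $g_t=0$, then $w_t$ is $\zeta/3$-optimal by (3).

Otherwise we use Grünbaum's theorem: a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. With $\alpha=\zeta/(3GR)$, the set $(1-\alpha)\widehat w_N^{\rm ERM}+\alpha\mathcal S$ has relative volume $\alpha^d$, and all its points are $\zeta/3$-optimal. One of them is cut off within $T=O(d\log(2GR/\zeta))$ passes. By (3), the corresponding $w_t$ is $2\zeta/3$-optimal.

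In either case, the iterate with the smallest rounded value is $\zeta$-optimal. Apply Theorem 1 with $\varepsilon=1/4$. Under strong convexity, $\|\widehat w-\widehat w_N^{\rm ERM}\|\le\sqrt{2\zeta/\mu}$ on the implicit dataset, and $P$ is $G$-Lipschitz. ∎

*Proof of Corollary 2.* The argument follows Feldman et al. (2010). Fix a pass and its starting state, and let $f$ be the symmetric function giving its final state. Call two lists of the same length $i\le N$ equivalent if $f$ agrees on them under every completion to length $N$. Put all longer lists in one further class.

By symmetry of $f$, concatenation makes these classes a commutative monoid. Lists of equal length that lead to the same memory state are equivalent, so there are at most $(N+1)2^b+1$ classes. Take $\phi(z)$ to be the class of the one-element list $z$. Then $\phi(X)$ determines $f(X)$, so the pass is a query in the sense of Definition 1. ∎
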